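# Last Layers Span the Low-Rank NTK Features of Trained Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian last layers (BLLs) are cheap, but they omit the uncertainty carried by the hidden weights. Rich-BLL restores it by projecting the empirical Neural Tangent Kernel (NTK) features onto the last-layer features. Its accuracy rests on an unproved step: that a rapidly decaying NTK spectrum makes the projection residual small. We prove this step for fully connected networks of any fixed depth, including ReLU networks, on arbitrary bounded data in any dimension. At width $n$, the residual is controlled by the spectral tail beyond rank $n^c$ and by the gradient mass on the $s$ heaviest neurons. The norm-bounded weights violating this bound have Gaussian measure at most $n^{-cs}$. This is small enough to survive feature learning: the bound holds for stable noiseless SGD, for samples from the Bayesian posterior, and for any trained network after a vanishing perturbation. It yields guarantees for the Rich-BLL posterior in a regime where a plain BLL has non-vanishing error. The exponent $s\log n$ is of optimal order, the heavy-neuron term cannot be removed, and the conclusion can fail at an exact MAP estimate.

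## 1 Introduction

The linearized Laplace approximation quantifies the uncertainty of a trained network with a Gaussian process whose features are the parameter gradients (Jacot et al., 2018; Immer et al., 2021). This NTK-GP is expensive. A BLL keeps only the gradients of the output layer (Snoek et al., 2015) and therefore reports smaller variances.

Calvo-Ordoñez et al. (2026) proposed Rich-BLL, which regresses all gradient features on the last-layer features and runs the GP on the fitted values. They bound the posterior error by the regression residual, and they observe fast spectral decay of the empirical NTK (eNTK). They also point out the gap between these two facts: the dominant eNTK subspace need not lie in the span of the last layer. Their sufficient condition is that the eNTK has rank exactly equal to the last-layer dimension.

No deterministic argument can close this gap. We exhibit MAP estimates whose eNTK has rank two and whose last layer misses one of the two directions entirely. Arguments at initialization do not close it either, since Rich-BLL is applied after the features have moved.

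We show instead that the bad weights are superexponentially rare. Feature learning with SGD changes the density of the weights by a factor $e^{O(n)}$, whereas each neuron that escapes the last-layer span costs a factor $n^{-c}$. Training can therefore hide only $O(n/\log n)$ neurons from the last layer.

**Table 1.** Number $s$ of neurons per layer that may escape the last-layer span, at width $n$.

| Weights | $s$ | Result |
|---|---|---|
| Any trained weights, plus noise of size $n^{-c}$ | $n^{1-c}$ | Theorem 3.1 |
| Stable noiseless SGD, smooth activation | $O(n/\log n)$ | Theorem 3.2 |
| Posterior sample, $O(n)$ observations | $O(n/\log n)$ | Theorem 3.3 |
| Exact MAP estimate | can be $n$ | Theorem 4.1 |

The paper makes four contributions.

- We bound the projection residual by the eNTK spectral tail and the gradient mass of a few neurons, outside a set of tiny Gaussian measure. The constants depend on neither the input dimension nor the number of data points.
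- We transfer this bound to networks that learn features, without solving their training dynamics.
- We turn it into guarantees for the Rich-BLL posterior.
- We give examples showing which parts of the bound are unavoidable.

## 2 Preliminaries

Fix a depth $L$, a constant $R\ge10$, and inputs $\mathbf x_1,\dots,\mathbf x_N$ in the unit ball of $\mathbb R^d$. The list may contain unlabeled test inputs. The network has width $n$, parameters $\theta=(W^1,\dots,W^{L+1})$, and layers

$$h^0=(x,1),\qquad z^l=W^lh^{l-1},\qquad h^l=\big(\psi(z^l)/\sqrt n,\;1\big)\quad(1\le l\le L).$$

Its readout is the scalar $F_\theta=z^{L+1}=W^{L+1}h^L$. In the $\mu$-parameterization ($\mu$P; Yang & Hu, 2021) the weights start as standard Gaussians, the prediction is $f_\theta=F_\theta/\sqrt n$, and the learning rate is multiplied by $n$.

The activation $\psi$ is Lipschitz, and $|\psi(0)|$, $\sup|\psi'|$ and the total variation of $\psi'$ are at most $R$. At a kink, $\psi'$ is the right derivative. ReLU, tanh and GELU qualify.

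The eNTK features are $\phi^p=\nabla_\theta F_\theta=(\phi^m,\phi^r)$. Here $\phi^r=h^L$ has dimension $r=n+1$, and $\phi^m$ is the gradient in the hidden weights. Let $U_l$ be the first $n$ columns of $W^{l+1}/\sqrt n$. Backpropagation reads

$$\delta^{L+1}=1,\qquad b^l=U_l^\top\delta^{l+1},\qquad \delta^l=\psi'(z^l)\odot b^l,\qquad \nabla_{W^l}F_\theta=\delta^l\otimes h^{l-1}.$$

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\chi\|_N^2=\frac1N\sum_i\|\chi(\mathbf x_i)\|^2$. We call $\theta$ **regular** if $\max_i\|z^1(\mathbf x_i)\|\le R\sqrt n$ and $\|W^l\|\le R\sqrt n$ for all $l\ge2$. These are the scales of initialization. For regular $\theta$, the norms of $h^l,b^l,\delta^l$ at every $\mathbf x_i$ are at most some $H=H(L,R)$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the eNTK Gram matrix divided by $N$, and let $\delta_S^l$ be the restriction of $\delta^l$ to a set $S$ of neurons. Define the **residual**, the **spectral tail** and the **heavy-neuron mass** by

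$$\mathcal R=\min_B\|\phi^p-B\phi^r\|_N^2,\qquad \mathcal T_k=\sum_{i>k}\lambda_i,\qquad \mathcal W_s=\max_{l\le L}\max_{|S|\le s}\|\delta^l_S\|_N^2 .$$

Rich-BLL uses the features $B\phi^r$ for a minimizing $B$. The quasi-low-rank residual $\varepsilon_{\mathbf x}$ of Calvo-Ordoñez et al. (2026) satisfies $\varepsilon_{\mathbf x}^2\le N\mathcal R$. The Eckart–Young theorem gives $\mathcal R\ge\mathcal T_r$, so spectral decay is necessary for a small residual. If the neurons carry comparable gradients, then $\mathcal W_s$ is of order $s/n$.

Finally, $\gamma_{\bar\theta,\tau}$ denotes $\mathcal N(\bar\theta,\tau^2I)$. Constants $C$ and the width threshold $n_0$ depend only on $L$ and $R$. We assume $n\ge n_0$ throughout.

## 3 Methodology

We first measure the set of weights on which spectral decay fails to control the residual. We then show that training avoids this set, and derive the consequences for predictive uncertainty.

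### 3.1 From spectral decay to a small residual

The mechanism is visible for a single neuron. Let $P$ project away from the span of the other neurons in its layer. The map $w\mapsto P\psi(w\cdot h)$ is Lipschitz, so its derivative vanishes almost everywhere on its zero set. Thus a redundant neuron typically has redundant derivatives. The next theorem is a quantitative counterpart for all layers at once, in which no individual neuron needs to be redundant.

**Theorem 3.1.** *There are an absolute constant $c_0>0$ and a constant $C$ such that the following holds with $c=c_0/L$. For $s\ge n^{1-c}$, let $\mathcal E_s$ be the set of regular $\theta$ for which no matrix $B$ with $\|B\|\le n^{1/8}$ satisfies*

$$\|\phi^p-B\phi^r\|_N^2\le C\big(\mathcal T_{n^c}+\mathcal W_s+n^{-c}\big).\tag{1}$$

*Then for every center $\bar\theta$ and every $\tau\ge n^{-c}$,*

$$\gamma_{\bar\theta,\tau}(\mathcal E_s)\le n^{-cs}.$$

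Appendices A.1–A.3 contain the proof.

For regular weights outside $\mathcal E_s$ we obtain the two-sided estimate

$$\mathcal T_{n+1}\;\le\;\mathcal R\;\le\;C\big(\mathcal T_{n^c}+\mathcal W_s+n^{-c}\big).$$

Up to the terms shown, the last layer is as accurate as the top $n^c$ principal components of the entire Jacobian. The bound on $\|B\|$ shows that this does not rely on nearly singular directions of the last layer. It also means that a linearized update $u$ of all the weights is reproduced by the update $B^\top u$ of the readout alone.

The center $\bar\theta$ is arbitrary and may depend on the data. The theorem therefore covers the output of any optimizer after independent noise of size $n^{-c}$ is added to each weight.

### 3.2 Trained networks

No added noise is needed for the usual $\mu$P dynamics. Consider

$$\theta_0\sim\gamma_{0,1},\qquad \theta_{t+1}=(1-\eta\kappa)\theta_t-\eta n\nabla\mathcal L_t(\theta_t)\quad(t<T),$$

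with training time $\eta T\le R$ and weight decay $0\le\kappa\le R$. Here $\mathcal L_t$ averages losses $\ell_i(f_\theta(\mathbf x_i))$ over a minibatch chosen independently of $\theta_0$. Each $\ell_i$ is $C^2$ with $|\ell_i'(u)|,|\ell_i''(u)|\le R(1+|u|)$. Let

$$M(\theta)=\sqrt n\,\max_{l\le L}\max_i\|b^l(\mathbf x_i)\|_\infty$$

be the largest backpropagated signal.

**Theorem 3.2.** *There is $c_1=c_1(L,R)>0$ with the following properties.*

*(a) Let $\psi\in C^2$ with $|\psi''|\le R$, and let $s=Cn/\log n$. Call a run stable if all iterates are regular and satisfy $\eta(1+M(\theta_t))\le c_1$. Then the probability that the run is stable and $\theta_T\in\mathcal E_s$ is at most $e^{-n}$.*

*(b) Let $\psi$ be the ReLU and $\eta\le c_1$. Let $m$ be the sum of the minibatch sizes and $s=C(1+m)n/\log n$. Then the probability that all iterates are regular and $\theta_T\in\mathcal E_s$ is at most $e^{-n}$.*

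See Appendix A.4 for the proof.

Part (a) allows any number of examples. Regular weights have $M\le H\sqrt n$, so the step-size condition is automatic for small $\eta$.

As an example, take $L=1$, tanh, the logistic loss, $\log N\le n$, and $R$ large compared with $\eta T$. Each readout weight of a hidden neuron moves by $O(1)$. With probability tending to one, the run is then stable for $\eta$ a small multiple of $(\log n)^{-1/2}$, and $\mathcal W_s=O(\log\log n/\log n)$.

For Bayesian networks we can remove the heavy-neuron term at every depth.

**Theorem 3.3.** *Draw $\theta$ from the posterior with prior $\gamma_{0,1}$ and negative log-likelihood $\sum_{i\le N_0}\ell_i(f_\theta(\mathbf x_i))$. Assume $N_0\le Rn$, with losses as above, $\ell_i\ge0$ and $\ell_i(0)\le R$. Then $\mathbb P(\theta\in\mathcal E_s)\le e^{-n}$ for $s=Cn/\log n$.*

*Suppose also that $\psi\in C^2$, that $|\psi|,|\psi''|\le R$, and that $\log N=o(n)$. Then, with probability tending to one,*

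$$\mathcal R\le C\,\mathcal T_{n^c}+o(1).$$

*If moreover $d=o(\log n)$, then $\mathcal R\to0$ in probability.*

We prove this in Appendix A.5.

### 3.3 Predictive uncertainty

Let $S^{\rm ntk},S^B,S^{\rm bll}$ be the posterior covariances of the GPs with features $\phi^p$, $B\phi^r$, $\phi^r$ and noise variance $\sigma^2$. Here $B$ is the least-squares map. Write $v^{\rm ntk},v^B,v^{\rm bll}$ for the marginal variances.

**Theorem 3.4.** *(a) Condition on any subset of the $N$ inputs. For every $x$,*

$$\Big|\sqrt{v^B(x)}-\sqrt{v^{\rm ntk}(x)}\Big|\le\|\phi^p(x)-B\phi^r(x)\|+\sqrt{N\mathcal R/\sigma^2}\,\sqrt{v^{\rm ntk}(x)} .$$

*(b) Condition on all $N$ inputs and evaluate the covariances there. For every $\sigma>0$, the 2-Wasserstein distance satisfies*

$$\tfrac1N W_2^2\big(\mathcal N(0,S^B),\mathcal N(0,S^{\rm ntk})\big)\le2\mathcal R,$$

*whereas*

$$\frac1N\sum_i\big(v^{\rm ntk}-v^{\rm bll}\big)(\mathbf x_i)\ge\frac{\|\phi^m\|_N^2}{(1+N\|\phi^p\|_N^2/\sigma^2)^2}.$$

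Appendix A.6 gives the proof.

With the $\mu$P initialization as prior, observation noise $\sigma_0^2$ on $f_\theta$ corresponds to $\sigma^2=n\sigma_0^2$. Suppose $N$ is a fixed multiple of $n$, however large, and $\|\phi^m\|_N$ stays bounded away from zero. Then a plain BLL keeps an error of constant order, while the Rich-BLL error vanishes with $\mathcal R$. Test inputs are covered on average by including them in the least-squares fit.

## 4 Examples and Limits

Each part of the next result uses one hidden layer of ReLUs.

**Theorem 4.1.** *(a) The exponent $s\log n$ is of optimal order. For all constants $C\ge1$ and $0<c<1$ there is $C'$ such that, for large $n$, suitable inputs and $n/\log n\le s\le n/C'$, the regular weights with $\mathcal R>C(\mathcal T_{n^c}+\mathcal W_s+n^{-c})$ have standard Gaussian measure at least $n^{-C's}$.*

*(b) The term $\mathcal W_s$ is needed. On the same inputs, a set of regular weights of measure $e^{-O(n)}$ has $\mathcal T_3=0$ and $\mathcal R$ at least a positive absolute constant.*

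*(c) MAP estimates can be exceptional. Take the inputs $\pm1$ in equal numbers. At every width, every global minimizer of*

$$\tfrac12\|f_\theta-3\|_N^2+\tfrac1{2n}\|\theta\|^2$$

*has $\mathcal T_2=0$ and $\mathcal R=1$. One minimizer is regular and has $\mathcal W_s\le s/n$. At every minimizer, Rich-BLL assigns zero variance to $F(1)-F(-1)$, while the NTK-GP assigns positive variance.*

The constructions are in Appendix B.

## 5 Related Work

**Last-layer and full-network kernels.** The method and the question come from Calvo-Ordoñez et al. (2026), whose posterior bound takes the residual as given. Wilson et al. (2026) compare last-layer and full linearization through the Bayes free energy of randomly initialized networks, building on Fan & Wang (2020), and study trained networks empirically. Qadeer et al. (2023) compare the losses of the two kernels on low-dimensional grids, under conditions on the target and the fitted functions. Bach (2017) shows that independent random features approximate the function space of their own kernel. We know of no earlier bound that places the eNTK features of a trained deep network near its last-layer span.

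**Small-ball and smoothed analysis.** Obtaining derivatives of the activation from differences of neurons is classical (Leshno et al., 1993). Perturbing an arbitrary instance follows Spielman & Teng (2004). Lemma A.1 builds on the small-ball method (Koltchinskii & Mendelson, 2015) and on PAC-Bayesian lower bounds for covariance matrices (Oliveira, 2016; Mourtada, 2022; Zhivotovskiy, 2024). Our version allows arbitrary means and covariances and extracts one exceptional set that serves all directions.

**Densities under gradient descent.** Duvenaud et al. (2016) and Clerico et al. (2025) track the density of the iterates through the Hessian, for variational inference and generalization bounds respectively. We use the same change of variables and compare its cost with the probability in Theorem 3.1.

## 6 Conclusion

For networks of bounded norm, a low-rank eNTK lies near the last-layer span unless a few neurons dominate the gradient or the weights belong to a superexponentially small set. Stable SGD and posterior sampling avoid that set, while exact regularized minimization need not.

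The result is asymptotic. Our proof gives $c_0=1/2160$, and the gap between the ranks $n^c$ and $n+1$ remains open. For deep networks trained by SGD, $\mathcal W_s$ is measurable by backpropagation, but we do not bound it a priori. We treat only fully connected networks with scalar output.

## References

- Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*.
- Calvo-Ordoñez, S., Plenk, J., Bergna, R., Cartea, Á., Gal, Y., Hernández-Lobato, J. M., Ciosek, K. (2026). Richer Bayesian last layers with subsampled NTK features. arXiv:2602.01279.
- Clerico, E., Farghly, T., Deligiannidis, G., Guedj, B., Doucet, A. (2025). Generalisation under gradient descent via deterministic PAC-Bayes. *ALT*.
- Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. AMS*.
- Duvenaud, D., Maclaurin, D., Adams, R. (2016). Early stopping as nonparametric variational inference. *AISTATS*.
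- Fan, Z., Wang, Z. (2020). Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS*.
- Immer, A., Korzepa, M., Bauer, M. (2021). Improving predictions of Bayesian neural nets via local linearization. *AISTATS*.
- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel. *NeurIPS*.
- Koltchinskii, V., Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.
- Leshno, M., Lin, V., Pinkus, A., Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*.
- Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*
- Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *PTRF*.
- Qadeer, S., et al. (2023). Efficient kernel surrogates for neural network-based regression. arXiv:2310.18612.
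- Snoek, J., et al. (2015). Scalable Bayesian optimization using deep neural networks. *ICML*.
- Spielman, D., Teng, S.-H. (2004). Smoothed analysis of algorithms. *JACM*.
- Wilson, J., van der Heide, C., Hodgkinson, L., Roosta, F. (2026). Is the last layer sufficient for uncertainty quantification? arXiv:2605.30741.
- Yang, G., Hu, E. (2021). Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*.
- Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *EJP*.

## A Proofs

For a function $\chi$ on the inputs, let $[\chi]$ be the matrix with rows $\chi(\mathbf x_i)^\top/\sqrt N$, and let $\mathcal K[\chi]=[\chi][\chi]^\top$. Then $\operatorname{tr}\mathcal K[\chi]=\|\chi\|_N^2$. We often use $(A+E)(A+E)^\top\preceq2AA^\top+2\|E\|_F^2I$.

### A.1 A Small-Ball Bound with One Exceptional Set

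**Lemma A.1.** *Let $X_j=a_j+T_j\xi_j\in\mathbb R^N$ for $j\le n$, with $a_j,T_j$ deterministic and $\xi_j$ independent standard Gaussian vectors. Fix $\lambda>0$ and $0<\rho<1$. There is a random variable $Z>0$ with $\mathbb EZ\le e^{3n\sqrt\rho}$ such that, for every outcome and every $J\subseteq\{1,\dots,n\}$, the following holds with $G=\sum_{j\in J}X_jX_j^\top$. Some $S\subseteq J$ satisfies*

$$\sum_{j\in J\setminus S}T_jT_j^\top\preceq\frac{\log(en)}{\rho^2}(G+\lambda I),\qquad |S|\Big(\frac18\log\frac1\rho-\frac12\Big)\le\log Z+\frac{\operatorname{tr}G}{2\lambda}.$$

*Proof.* For $u\in\mathbb R^N$, let $\nu(u)$ count the indices $j\le n$ with $\|T_j^\top u\|\ge1$ and $|\langle u,X_j\rangle|\le3\rho$. For fixed $u$ these events are independent, and each has probability at most $3\rho$. Put $\pi=\mathcal N(0,\rho^2\lambda^{-1}I)$ and $Z=\int\rho^{-\nu(u)/2}\,\pi(du)$. By Fubini, $\mathbb EZ\le(1+3\sqrt\rho)^n$.

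Now fix the outcome and $J$, and let $Q(u)=u^\top(G+\lambda I)u$. Call a nonempty $E\subseteq J$ *cheap* if some witness $u$ has $Q(u)\le\rho^2|E|$ and $\|T_j^\top u\|\ge1$ for all $j\in E$. Take a maximal family of disjoint cheap sets $E_i$, with witnesses $u_i$, and let $S$ be their union.

Given $u$, let $\beta_1\ge\beta_2\ge\cdots$ be the values $\|T_j^\top u\|$ for $j\in J\setminus S$. If $\beta_i>0$, the indices of the first $i$ values do not form a cheap set, so $Q(u/\beta_i)>\rho^2i$. Hence $\beta_i^2\le Q(u)/(\rho^2i)$. Summing over $i$ gives the first claim.

For the second claim, draw

$$u=\sum_i\varsigma_iu_i+\zeta,$$

with independent uniform signs $\varsigma_i$ and independent $\zeta\sim\mathcal N(0,\rho^2(G+\lambda I)^{-1})$. Expectations below refer to this draw.

Let $j\in E_i$. By the triangle inequality, at least one of the two choices of $\varsigma_i$ gives $\|T_j^\top u\|\ge1$, so this event has probability at least $1/2$. Since $X_j^\top(G+\lambda I)^{-1}X_j\le1$ for $j\in J$,

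$$\mathbb E\sum_{j\in S}\langle u,X_j\rangle^2\le\sum_iQ(u_i)+\rho^2|S|\le2\rho^2|S|.$$

Markov's inequality now gives $\mathbb E\nu(u)\ge(\frac12-\frac29)|S|\ge|S|/4$.

Given the signs, the relative entropy of the law of $u$ with respect to $\pi$ is at most

$$\tfrac12\log\det(I+G/\lambda)+\frac{\lambda}{2\rho^2}\Big\|\sum_i\varsigma_iu_i\Big\|^2.$$

Its average over the signs is at most $\operatorname{tr}G/(2\lambda)+|S|/2$. Apply the variational inequality $\int g\,d\mu\le{\rm KL}(\mu\|\pi)+\log\int e^g d\pi$ with $g=\frac12\log(1/\rho)\,\nu$, and average over the signs. This gives the second claim. ∎

### A.2 One Layer

In Appendices A.2 and A.3, set

$$D=n^{1/(216L)},\qquad k=\lfloor D\rfloor,$$

and assume $\tau\ge1/D$ and $s\ge n/D$. We call $\chi$ **$(\Lambda,\epsilon)$-readable from $h$** if $\|\chi-Vh\|_N^2\le\epsilon$ for some $V$ with $\|V\|\le\Lambda$.

**Proposition A.2.** *Fix $h$ with $1\le\|h(\mathbf x_i)\|\le H$, and fix $1\le1/\epsilon\le\Lambda\le n^{1/8}$. Let $w_j\sim\mathcal N(\bar w_j,\tau^2I)$ be independent. Put $z_j=w_j\cdot h$ and*

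$$h^+=(\psi(z)/\sqrt n,1),\qquad g_S=\big(\psi'(z_j)\mathbf 1_{j\notin S}/\sqrt n\big)_{j\le n}.$$

*Let $\mathcal F$ be the class of $\mathbb R^{k^2}$-valued functions $\chi$ that are $(\Lambda,\epsilon)$-readable from $h$ and satisfy $\max_i\|\chi(\mathbf x_i)\|\le D$.*

*Outside an event of probability $D^{-s/9}$, if $\|h^+\|_N\le H$, then every $\chi\in\mathcal F$ has a set $S$ with $|S|\le s$ and*

$$\mathcal K[g_S\otimes\chi]\preceq D^{12}\big(\Lambda^2\mathcal K[h^+]+\epsilon I\big).\tag{2}$$

*Proof.* **Step 1: linearization.** Fix $\chi\in\mathcal F$ and its matrix $V$. Put $t=1/(2D\Lambda)$, so that $t\|V\|\le\tau/2$ and $t\le\epsilon/(2D)$. We may write

$$w_j=w_j^\circ+tV^\top\xi_j,$$

where $\xi_j$ is standard Gaussian and $w_j^\circ$ is an independent Gaussian with covariance at least $\frac34\tau^2I$. At each input, $z_j^\circ=w_j^\circ\cdot h$ has density at most $D/2$. Bounded variation gives $\int|\psi'(z+u)-\psi'(z)|\,dz\le R|u|$. Hence

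$$\mathbb E|\psi'(z_j^\circ+u)-\psi'(z_j^\circ)|^2\le R^2D|u|.\tag{3}$$

Define

$$T_j=[\psi'(z_j^\circ)\chi],\quad X_j=[\psi(z_j^\circ)]/t+T_j\xi_j,\quad T_j'=[\psi'(z_j)\chi],\quad Y_j=[\psi(z_j)]/t,$$

and let $\Delta_j=\|Y_j-X_j\|^2+\|T_j'-T_j\|_F^2$. We bound $\mathbb E\Delta_j$ in three parts.

- Replacing $z_j=z_j^\circ+t\xi_j\cdot Vh$ by $z_j^\circ+t\xi_j\cdot\chi$ changes $Y_j$ by at most $R^2\epsilon$ in mean square.
- With $y=\xi_j\cdot\chi$, the remaining Taylor error is $y\int_0^1(\psi'(z_j^\circ+uty)-\psi'(z_j^\circ))\,du$. By (3), its mean square is at most $\frac12R^2Dt\,\mathbb E|y|^3\le R^2D^4t$.
- Again by (3), $\mathbb E\|T_j'-T_j\|_F^2\le R^2D^3t\|Vh\|_N\le2R^2D^4t$.

Thus $\mathbb E\Delta_j\le2R^2\epsilon+4R^2D^4t\le D^4\epsilon$.

Let $S_0=\{j:\Delta_j>D^6\epsilon\}$. The indices belong to $S_0$ independently, each with probability at most $D^{-2}$. Since $s\ge n/D$, a binomial bound gives $\mathbb P(|S_0|>s/2)\le(2e/D)^{s/2}$.

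**Step 2: the small-ball bound.** Conditionally on the $w_j^\circ$, apply Lemma A.1 with $\rho=D^{-2}$, $\lambda=nD^6\epsilon$ and $J=S_0^c$. Call the resulting set $S_1$. We have

$$G/n\preceq2t^{-2}\mathcal K[h^+]+2D^6\epsilon I.$$

If $\|h^+\|_N\le H$, summing $\|X_j\|^2\le2\|Y_j\|^2+2\Delta_j$ over $J$ gives $\operatorname{tr}G/\lambda\le\Lambda^3+2\le s$. In that case $|S_1|>s/2$ forces $\log Z>\frac s8\log D-\frac{3s}4$. Since $\mathbb EZ\le e^{3s}$, this has probability at most $(e^4D^{-1/8})^s$.

Outside these two bad events, $S=S_0\cup S_1$ has at most $s$ elements, and

$$\mathcal K[g_S\otimes\chi]=\frac1n\sum_{j\notin S}T_j'T_j'^\top\preceq\frac2n\sum_{j\notin S}T_jT_j^\top+2D^6\epsilon I\preceq D^{11}\big(\Lambda^2\mathcal K[h^+]+\epsilon I\big).\tag{4}$$

**Step 3: uniformity in $\chi$.** Let $P$ project onto the eigenvectors of $[h]^\top[h]$ with eigenvalue above $\epsilon/(D\Lambda)^2$. Its rank is at most $H^2D^2n^{3/8}$. Every matrix $V$ under consideration has $\|V\|_F\le D\Lambda$, so $\|V(I-P)h\|_N^2\le\epsilon$.

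The matrices $VP$ lie in a Frobenius ball of radius $D\Lambda$ and dimension at most $H^2D^4n^{3/8}$. This ball has a $(\sqrt\epsilon/H)$-net with at most $e^{\sqrt n}\le e^s$ elements. Hence $\mathcal F$ is covered by $e^s$ balls of $\|\cdot\|_N$-radius $3\sqrt\epsilon$. Choose one member of $\mathcal F$ from each ball that meets it.

By a union bound, (4) holds for all chosen members except with probability

$$e^s\big((2e/D)^{s/2}+(e^4D^{-1/8})^s\big)\le D^{-s/9}.$$

Any $\chi\in\mathcal F$ is within $6\sqrt\epsilon$ of a chosen $\chi'$. Since $\|g_S\|\le R$, we have $\mathcal K[g_S\otimes\chi]\preceq2\mathcal K[g_S\otimes\chi']+72R^2\epsilon I$. This proves (2). ∎

### A.3 Proof of Theorem 3.1

For $1\le l\le L+1$, set

$$\Lambda_l=D^{17L+1+9(l-1)},\qquad \epsilon_l=D^{-17L-1+17(l-1)}.$$

Then $1\le1/\epsilon_l\le\Lambda_l\le n^{1/8}$ and $\epsilon_{L+1}=1/D$.

For each $l\le L$, condition on the earlier layers. Whenever $\max_i\|h^{l-1}(\mathbf x_i)\|\le H$, apply Proposition A.2 with $h=h^{l-1}$ and $(\Lambda_l,\epsilon_l)$. The exceptional events have total probability at most $LD^{-s/9}\le D^{-s/10}$. Fix a regular $\theta$ outside them. The rest of the proof is deterministic. Because the proposition is uniform over $\mathcal F$, our choices may depend on all of $\theta$.

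**Low-rank projections.** Let $O$ have as columns $k$ leading orthonormal principal directions of $\phi^p$ in parameter space. Then $\|(I-OO^\top)\phi^p\|_N^2=\mathcal T_k$. The vector $\delta^l$ is the block of $\phi^p$ belonging to the biases of layer $l$. So there is an orthogonal projection $\Pi_l$ of rank at most $k$ with $\|(I-\Pi_l)\delta^l\|_N^2\le\mathcal T_k$. Put $\Pi_{L+1}=1$.

**A truncated forward derivative.** For each column $\Xi=(\Xi^1,\dots,\Xi^{L+1})$ of $O$, define

$$y^1=\Pi_1\Xi^1h^0,\qquad y^{l+1}=\Pi_{l+1}\big(U_l\Gamma_ly^l+\Xi^{l+1}h^l\big),$$

where $\Gamma_l=\operatorname{diag}(\psi'(z^l_j)\mathbf 1_{j\notin S_l'})$. The sets $S_l'$ are chosen successively below.

Let $\chi^l$ stack the $k$ functions $y^l$. It takes values in a subspace of dimension at most $k^2$, which we embed isometrically in $\mathbb R^{k^2}$. Its norm at each input is at most $C\sqrt k\le D$.

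We claim that $\chi^l$ is $(\Lambda_l,\epsilon_l)$-readable from $h^{l-1}$. For $l=1$, it is a linear image of $h^0$ under a map of norm at most $\sqrt k$.

Assume the claim for $l$, and let $S_l$ be the set given by Proposition A.2 for $\chi^l$. With $e_j$ the coordinate vectors, put

$$S_l'=S_l\cup\{j:\|\Pi_le_j\|^2>k/s\},\qquad\text{so that }|S_l'|\le2s.$$

Write $g=g_{S_l}$. Since $y^l=\Pi_ly^l$,

$$\Pi_{l+1}U_l\Gamma_ly^l=\sqrt n\sum_{j\notin S_l'}g_j\,\langle\Pi_le_j,y^l\rangle\,\Pi_{l+1}U_le_j .$$

This is a linear function of $g\otimes y^l$ that does not depend on the input. Its squared Frobenius norm is at most $(nk/s)\|\Pi_{l+1}U_l\|_F^2\le R^2D^3$. Stacking the $k$ copies gives

$$\chi^{l+1}=A\,(g\otimes\chi^l)+V''h^l,\qquad\|A\|_F^2\le D^5,\quad\|V''\|\le\sqrt k.$$

If $XX^\top\preceq YY^\top$, then $X=YQ$ for some $Q$ with $\|Q\|\le1$ (Douglas, 1966). Apply this to (2), with $Y$ the block matrix $D^6(\Lambda_l[h^l],\sqrt{\epsilon_l}I)$. We obtain

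$$g\otimes\chi^l=V'h^l+E,\qquad\|V'\|\le D^6\Lambda_l,\quad\mathcal K[E]\preceq D^{12}\epsilon_lI.$$

Therefore $\|AV'+V''\|\le D^9\Lambda_l=\Lambda_{l+1}$, and

$$\|AE\|_N^2\le\|A\|_F^2\,\|\mathcal K[E]\|\le D^{17}\epsilon_l=\epsilon_{l+1}.$$

This proves the claim. In particular, some $V$ with $\|V\|\le n^{1/8}$ satisfies $\|\chi^{L+1}-Vh^L\|_N^2\le1/D$.

**Comparison with the true gradient.** Define $\tilde\delta^{L+1}=1$ and $\tilde\delta^l=\Pi_l\Gamma_lU_l^\top\tilde\delta^{l+1}$. Then

$$\langle\tilde\delta^{l+1},y^{l+1}\rangle=\langle\tilde\delta^l,y^l\rangle+\langle\tilde\delta^{l+1},\Xi^{l+1}h^l\rangle.$$

Iterating gives $\chi^{L+1}=O^\top\tilde\phi$, where $\tilde\phi=(\tilde\delta^l\otimes h^{l-1})_{l\le L+1}$. Moreover, viewing $\delta^l_{S_l'}$ as a vector padded with zeros,

$$\delta^l-\tilde\delta^l=(I-\Pi_l)\delta^l+\Pi_l\delta^l_{S_l'}+\Pi_l\Gamma_lU_l^\top(\delta^{l+1}-\tilde\delta^{l+1}).$$

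Hence

$$\|\delta^l-\tilde\delta^l\|_N\le\sqrt{\mathcal T_k}+\sqrt{2\mathcal W_s}+R^2\|\delta^{l+1}-\tilde\delta^{l+1}\|_N,$$

and so $\|\phi^p-\tilde\phi\|_N^2\le C(\mathcal T_k+\mathcal W_s)$. With $B=OV$,

$$\|\phi^p-B\phi^r\|_N\le\sqrt{\mathcal T_k}+\|\phi^p-\tilde\phi\|_N+D^{-1/2}.$$

The theorem follows with $n^c=D^{1/10}$, that is, $c=1/(2160L)$. ∎

### A.4 Proof of Theorem 3.2

Condition on the minibatches. The update field $v=n\nabla\mathcal L_t$ is the minibatch average of $\sqrt n\,\ell_i'(f_\theta)\phi^p$. We begin with case (a) and establish three estimates at regular points.

**Size.** We have $|f_\theta|\le C$, $\|\phi^p\|\le C$, and $\langle\theta,\phi^p\rangle=\sum_l\langle\delta^l,z^l\rangle=O(\sqrt n)$. Hence

$$\|v\|^2+|\langle\theta,v\rangle|\le Cn.\tag{5}$$

**Lipschitz bound.** Take two regular points $\theta,\theta'$ at distance $\Delta$. By forward induction, each $z^l$ differs by at most $C\Delta$. So $h^l$ and $f$ differ by at most $C\Delta/\sqrt n$, as does $U_l$. Use $\|b^l(\theta)\|_\infty\le M(\theta)/\sqrt n$ and $|\psi''|\le R$. By backward induction, $\delta^l$ and hence $\phi^p$ differ by at most $C(1+M(\theta))\Delta/\sqrt n$. Thus

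$$\|v(\theta)-v(\theta')\|\le C(1+M(\theta))\Delta.\tag{6}$$

**Hessian.** Let dots denote derivatives in a direction $\Xi$. Then

$$\nabla^2F[\Xi,\Xi]=\sum_{l\le L}\sum_jb_j^l\,\psi''(z_j^l)(\dot z_j^l)^2+2\sum_{l=2}^{L+1}\langle\delta^l,\Xi^l\dot h^{l-1}\rangle.$$

The map $\Xi\mapsto\dot z^l$ has norm at most $C$. So the first sum has operator norm at most $CM/\sqrt n$ and nuclear norm at most $C\sum_l\|b^l\|_1\le C\sqrt n$. The map $\Xi\mapsto\dot h^l$ has rank at most $n$ and norm at most $C/\sqrt n$. So the second sum has operator norm at most $C/\sqrt n$ and nuclear norm at most $C\sqrt n$.

The matrix $\nabla v$ is the average of $\ell_i''\phi^p\phi^{p\top}+\sqrt n\,\ell_i'\nabla^2F$. Writing $\|\cdot\|_*$ for the nuclear norm, we get

$$\|\nabla v\|\le C(1+M),\qquad\|\nabla v\|_*\le Cn.\tag{7}$$

**Change of variables.** Put $\beta=1-\eta\kappa$ and $\eta'=\eta/\beta$. One step is the map $\Psi(\theta)=\beta(\theta-\eta'v(\theta))$. Let $\mathcal G$ be the set of regular $\theta$ with $\eta(1+M(\theta))\le c_1$.

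For $c_1$ small we have $\beta\ge1/2$. By (6), $\Psi$ is injective on $\mathcal G$. By (7), $\|\eta'\nabla v\|\le1/2$ on $\mathcal G$, so

$$\det(I-\eta'\nabla v)\ge e^{-2\eta'\|\nabla v\|_*}\ge e^{-C\eta n}.$$

By (5), $\|\theta-\eta'v\|^2\le\|\theta\|^2+C\eta n$. Let $\tau_t=\beta^t\ge e^{-2R^2}$. For every Borel set $E$, the change-of-variables formula gives

$$\gamma_{0,\tau_t}(\mathcal G\cap\Psi^{-1}E)\le e^{C\eta n}\gamma_{0,\tau_{t+1}}(E).$$

Induction on $t$, with $\eta T\le R$, yields

$$\mathbb P(\text{stable},\ \theta_T\in\mathcal E_s)\le e^{Cn}\gamma_{0,\tau_T}(\mathcal E_s)\le e^{Cn}n^{-cs}.$$

This is at most $e^{-n}$ when $s$ is a large multiple of $n/\log n$.

In case (b), partition parameter space by the values of $\psi'(z_j^l)$ on the current minibatch, of size $m_t$. There are at most $2^{nLm_t}$ cells. On each cell, $v$ agrees with the smooth field of the network with frozen gates. Estimates (5)–(7) then hold at the regular points of the cell with $M$ deleted. Apply the change of variables to each cell and sum. This costs a total factor $2^{nLm}$, which the larger value of $s$ absorbs. ∎

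### A.5 Proof of Theorem 3.3

Let $\mathcal L$ be the negative log-likelihood. Its prior mean is at most $Cn$. By Jensen's inequality, the normalizing constant is at least $e^{-Cn}$. The posterior therefore has density at most $e^{Cn}$ with respect to the prior, and Theorem 3.1 gives the first claim.

Assume the additional conditions. By Gaussian tail bounds and the density bound, $\theta$ is regular with probability tending to one, after enlarging the regularity constant to some $R'=R'(L,R)$. We use Theorem 3.1 with $R'$. It remains to show $\mathcal W_s\to0$. Put

$$\mu_l(s)=\max_i\max_{|S|\le s}\|b^l_S(\mathbf x_i)\|.$$

We prove by downward induction on $l$ that $\mu_l(s_n)\to0$ in probability for every sequence $s_n=o(n)$.

We need a continuity estimate. Suppose two evaluations of regular networks share $U_l$, and their preactivations in layer $l$ differ by at most $\zeta\sqrt n$. Then all but $\zeta n$ coordinates differ by at most $\sqrt\zeta$. With $\mu_l$ computed for the first network,

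$$\|\delta^l-\hat\delta^l\|\le C\sqrt\zeta+2R\,\mu_l(\zeta n)+C\|\delta^{l+1}-\hat\delta^{l+1}\|.\tag{8}$$

Fix $l$ and $S$ with $|S|\le s_n=\beta n$. Let $W_S$ be the columns $S$ of $W^{l+1}$, and let $\theta^S$ be $\theta$ with these columns set to zero. Since $\psi$ is bounded, for regular $\theta$ this changes each later preactivation vector by at most $C\sqrt{\beta n}$. It thus changes $\mathcal L$ by at most $C\sqrt\beta\,n$.

Under the prior, $W_S$ is independent of $\theta^S$ and has norm at most $3\sqrt n$ with probability at least $1/2$. On that event, regularity of $\theta^S$ implies regularity of $\theta$ with constant $R'+3$. So the normalizing constant is at least

$$\tfrac12e^{-C\sqrt\beta n}\,\mathbb E_{\rm prior}\big[e^{-\mathcal L(\theta^S)}\mathbf 1\{\theta^S\text{ regular}\}\big].$$

Given $\theta^S$, the vector $W_S^\top\delta^{l+1}(\theta^S,\mathbf x_i)$ is an isotropic Gaussian of bounded variance under the prior. A chi-square tail bound now gives, for fixed $u>0$,

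$$\mathbb P\big(\theta\text{ regular},\ \|W_S^\top\delta^{l+1}(\theta^S,\mathbf x_i)\|^2\ge un\big)\le2e^{C\sqrt\beta n}\,2^{s_n}e^{-un/C}.$$

There are $e^{o(n)}$ pairs $(S,i)$. Hence $\|W_S^\top\delta^{l+1}(\theta^S,\mathbf x_i)\|/\sqrt n\to0$ uniformly, in probability.

By (8) and the induction hypothesis for the layers above $l$, also $\|\delta^{l+1}(\theta,\mathbf x_i)-\delta^{l+1}(\theta^S,\mathbf x_i)\|\to0$ uniformly. For $l=L$ this difference is zero. Since $b^l_S=W_S^\top\delta^{l+1}(\theta)/\sqrt n$, the induction is complete. As $\mathcal W_s\le R^2\max_l\mu_l(s)^2$, the second claim follows.

Finally, let $d=o(\log n)$. Then $\|W^1\|\le C\sqrt n$ with probability tending to one. Partition the unit ball into at most $n^c$ cells of diameter $O(n^{-c/d})=o(1)$. For inputs in the same cell, all preactivation vectors differ by $o(\sqrt n)$. By (8), their features $\phi^p$ differ by $o(1)$. A cellwise constant approximation has rank at most $n^c$, so $\mathcal T_{n^c}\to0$. ∎

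### A.6 Proof of Theorem 3.4

**(a)** Let $\Phi$ be the training feature matrix and define the norm $|u|^2=\|u\|^2+\|\Phi u\|^2/\sigma^2$. Then $\sqrt{v^{\rm ntk}(x)}$ is the dual norm of $\phi^p(x)$. Define $|u|'$ in the same way from the fitted features.

With $a=\sqrt{N\mathcal R}/\sigma$, we have $\big||u|-|u|'\big|\le a\|u\|$, and both norms dominate $\|u\|$. The two norms, and hence their duals, agree within a factor $1+a$. Changing the norm therefore costs at most $a\sqrt{v^{\rm ntk}(x)}$. Both dual norms are at most the Euclidean norm, so changing the vector costs at most $\|\phi^p(x)-B\phi^r(x)\|$.

**(b)** Let $K$ be the eNTK Gram matrix, and let $P$ project onto the span of the last-layer features in $\mathbb R^N$. With $g(t)=\sigma^2-\sigma^4/(t+\sigma^2)$, we have $S:=S^{\rm ntk}=g(K)$ and $S^B=g(PKP)$.

The compression of the inverse of a positive definite matrix dominates the inverse of its compression. Hence $S^B\succeq PSP$. Eigenvalue interlacing gives $\operatorname{tr}S^B\le\operatorname{tr}S$.

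Couple $Y\sim\mathcal N(0,S)$ with $PY+Y'$, where $Y'\sim\mathcal N(0,S^B-PSP)$ is independent. Since $S\preceq K$, the mean squared distance is

$$\operatorname{tr}((I-P)S)+\operatorname{tr}(S^B-PSP)\le2\operatorname{tr}((I-P)S)\le2\operatorname{tr}((I-P)K)=2N\mathcal R.$$

For the lower bound, let $K^m$ be the Gram matrix of $\phi^m$, and put $K_u=K-(1-u)K^m$. Then

$$\operatorname{tr}(S-S^{\rm bll})=\sigma^4\int_0^1\operatorname{tr}\big((K_u+\sigma^2I)^{-2}K^m\big)\,du\ge\frac{\sigma^4\operatorname{tr}K^m}{(\operatorname{tr}K+\sigma^2)^2}.$$

Dividing by $N$ finishes the proof. ∎

## B Constructions for Theorem 4.1

Write $a=W^2$ for the readout. For parts (a) and (b), use the $N=8n$ inputs

$$x=\big(i/(8n),\,\pm\tfrac12\big),\qquad1\le i\le4n.$$

Call a neuron *off* if its two input weights lie in $[-\frac12,\frac12]$ and its bias lies in $[-2,-1]$. Such a neuron is inactive on all inputs.

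**(a)** Let $s'=\lceil50Cs\rceil\le n$. For $j\le s'$, take the three weights of neuron $j$ within $n^{-3}$ of those of

$$z_j^*=x_1-\frac{2j+1/2}{8n}.$$

Let all other neurons be off, and let all entries of $a$ lie in $[1,2]$. These weights are regular. Their Gaussian measure is at least $e^{-O(n)}n^{-9s'}\ge n^{-C's}$, because $s\log n\ge n$. Also $\mathcal W_s\le4s/n$.

To bound the tail, split the grid in $x_1$ into $\lfloor k/3\rfloor$ nearly equal intervals. Each contains $O(n/k)$ kinks. On an interval, the features of the neurons with a kink there have total squared norm $O(1/k)$, and all other features are affine in $x$. Hence $\mathcal T_k=O(1/k)$ for $3\le k\le n$.

To bound the residual, consider $g=\alpha_0+\sum_{j\le s'}\alpha_j\psi(z_j^*)$, which is even in $x_2$. Its second difference at the grid point $i=2j$ is $\alpha_j/(16n)$. So $|\alpha_j|\le64n\sqrt{8n}\,\|g\|_N$. Replacing each $z_j^*$ by the actual preactivation therefore changes $g$ by $O(n^{-1/2})\|g\|_N$.

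Thus every function in the last-layer span has an odd part of relative size $O(n^{-1/2})$. On the other hand, the gradient in the second weight of neuron $j\le s'$ is $a_j\mathbf 1\{z_j^*>0\}x_2/\sqrt n$. It is odd in $x_2$ and has squared norm at least $1/(8n)$. It follows that

$$\mathcal R\ge\frac{s'}{9n}>\frac{5Cs}{n}\ge C\big(\mathcal T_{n^c}+\mathcal W_s+n^{-c}\big)$$

for large $n$.

**(b)** Give the first neuron input weights in $[-\frac12,\frac12]$, bias in $[1,2]$, and readout weight in $[\sqrt n,\sqrt n+1]$. Let the other neurons be off, with the remaining entries of $a$ in $[1,2]$. This set is regular and has measure $e^{-O(n)}$.

All features are affine in $x$, so $\mathcal T_3=0$. The last-layer span has dimension at most two. The features include $(a_1/\sqrt n)(x,1)$, whose $3\times3$ second-moment matrix has least eigenvalue bounded below by an absolute constant. That constant bounds $\mathcal R$ from below.

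**(c)** Write the neurons as $\psi(w_jx+\beta_j)$. Replace $(w_j,\beta_j)$ by $(0,\bar\psi_j)$, where $\bar\psi_j$ is the neuron's average over $x=\pm1$. This replaces $f_\theta$ by its average and does not increase the loss. Moreover $\bar\psi_j^2\le w_j^2+\beta_j^2$, with strict inequality if $w_j\ne0$. So every minimizer has all $w_j=0$.

Put $u=a_{n+1}/\sqrt n$ and $u'=\frac1n\sum_{j\le n}a_j\psi(\beta_j)$. The objective is then at least

$$\tfrac12(u+u'-3)^2+\tfrac12u^2+|u'|.$$

This strictly convex function is minimized at $u=u'=1$. The minimum is attained exactly when $u=1$, $a_j=\beta_j\ge0$ for all $j\le n$, and $\frac1n\sum_{j\le n}a_j^2=1$.

At such a point the gradient in $w_j$ is $a_jx/\sqrt n$, and every other feature is constant. Hence $\mathcal T_2=0$ and $\mathcal R=1$. The Rich-BLL features coincide at $\pm1$ while the eNTK features differ, which gives the claim about variances. The choice $a_j=\beta_j=1$ is regular and has $\mathcal W_s\le s/n$. ∎
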